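# Tracking with Uncalibrated Alternative Data: Critical Reporting Rates for Unknown Linear Systems

Claude

*Autonomous unpublished manuscript*

We ask how often a company must disclose ground truth for an outsider to follow its daily financials, when the outsider must also learn the model. The hidden state follows a linear system with nondegenerate Gaussian noise, started from rest. A noisy linear proxy is seen daily, and the running total of the state is reported on each day independently with probability $\lambda$. Fleder and Shah, who introduced this model, state that every $\lambda>0$ gives bounded tracking error once the parameters are known. Their consistency results for learning cover stable systems.

We find the exact threshold for unknown parameters. For every system in every dimension, one tracker can keep the mean-squared error bounded throughout some neighborhood of the system if and only if $\lambda>1-e^{-2\chi(A)}$. Here $\chi(A)$ is an explicit function of the eigenvalues of the transition matrix $A$. The threshold does not depend on the proxy. It is zero exactly when the spectral radius $\rho$ is at most one. In dimension $n$ it can reach $1-\rho^{-2n}$ for systems whose threshold with known parameters is zero. For detectable systems it is attained by a ridge regression that knows only the dimensions. For detectable systems and fixed calendars, we also find the order of the fewest reports in $N$ days that keep the error in the daily state bounded. It is $0$, $\log\log N$, $\log N$ or $N$, according to the spectrum of $A$.

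Keywords: Alternative Data; Linear Systems; Intermittent Observations; Adaptive Estimation; Phase Transition

## 1 INTRODUCTION

A panel of credit card transactions shows a share of a retailer's sales every day, but nobody is told what the share is. Occasional reports of cumulative sales therefore do two jobs: they correct the running estimate, and they calibrate the panel. Fleder and Shah [6] modeled this with a linear dynamical system, a noisy daily proxy, and sparse exact reports of the running total. They analyzed learning for stable systems and tracking for systems with known parameters. Their central qualitative claim is that any positive reporting rate keeps the tracking error bounded, even for unstable systems.

For a stable system, guessing zero already has bounded daily error. The claim is therefore most interesting where their learning theory does not apply. Our goal is to settle it there, with all parameters unknown.

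**Contributions.** The first contribution is the exact critical reporting rate for every linear Gaussian system whose parameters are known only up to a small neighborhood (Theorem 3.1). We allow explosive modes, Jordan blocks and undetectable modes, and we decide the critical case itself. The answer is discontinuous in what the tracker knows. A detectable proxy with known parameters lowers the threshold to zero. Under arbitrarily small uncertainty, the threshold is the same as with no proxy. The same formula holds when reports are exact snapshots of the state (Corollary 3.6).

The second contribution is a closed-form tracker that attains the threshold for all detectable systems at once, with no prior information (Theorem 3.2). This includes every left-invertible proxy, the setting of [6]. Conversely, at or below the threshold every tracker fails for almost every calibration (Theorem 3.4). We find the corresponding threshold for every moment of the error.

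The third contribution concerns calendars fixed in advance. For every detectable system, we determine the order of the fewest reports that keep the daily error bounded (Theorem 3.7). For a random walk, $\log\log N$ reports in $N$ days are necessary and sufficient.

**Related System Identification Work.** Least squares for unstable systems with complete observations is studied in [5, 10, 15]. Fuller and Hasza [7] showed that parameter error makes a nonvanishing contribution to the prediction error of an explosive autoregression. That effect underlies our converse. Online methods [9, 18] predict the outputs of an unknown system without recovering its state. Ye et al. [20] show that outputs alone do not allow sublinear regret for the state, and they use occasional direct measurements of it. Their criterion is cumulative regret.

Regressing reported totals on proxy totals goes back to Chow and Lin [3], and a regression between these totals is also used in [6]. Using the characteristic polynomial to reduce a trajectory to noise is a standard device; see [9].

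**Related Inference Work.** Sinopoli et al. [16] discovered the critical arrival rate for Kalman filtering with erasures. Mo and Sinopoli [12] related it to the tail of the error. Park and Sahai [13] computed it in terms of eigenvalue cycles. Marelli et al. [11] treated general random measurement equations, apart from the critical case. All of these assume a known model.

The quantity $\chi$ comes from [13]: our threshold is the value their formula gives for a known system with the same eigenvalues, observable through one scalar sensor. What is new is that this value governs an *unknown* system, even with a daily proxy and reports of every coordinate. To our knowledge, no exact critical rate was available for unknown parameters. The upper bound requires a sampling inequality that holds for all nearby models simultaneously. We obtain it from the Skolem–Mahler–Lech theorem [4], a compactness argument familiar from semi-uniform ergodic theorems [17], and Warren's bound on sign patterns [19].

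Theorem 3.5 of [6] is presented as covering undetectable systems, and there it needs a correction even with known parameters. Take a scalar state and an uninformative proxy. A silence of $g$ days has probability $(1-\lambda)^g$ and leaves error variance at least $QA^{2(g-1)}$, where $Q$ is the noise variance. The expected error is thus unbounded when $(1-\lambda)A^2>1$.

**Outline.** Section 2 gives the model and the two problems. Section 3 defines the trackers and states the results. Section 4 works through examples, and Section 5 concludes. All proofs are in the Appendix.

## 2 MODEL AND PROBLEM STATEMENT

### 2.1 Model

*Alternative Data Input:* The hidden state $x_t\in\mathbb R^n$ and the proxy $y_t\in\mathbb R^m$ satisfy
$$x_t=Ax_{t-1}+w_t,\qquad y_t=Cx_t+v_t,\qquad t\ge1. \tag{1}$$
The noises $w_t\sim N(0,Q)$ and $v_t\sim N(0,R)$ are independent, with $Q$ and $R$ positive definite. All four sequences are zero for $t\le0$. A *system* is a tuple $\theta=(A,C,Q,R)$. It is *detectable* if $C$ annihilates no eigenvector of $A$ whose eigenvalue has modulus at least one. We write $\rho(A)$ for the spectral radius, $p_A$ for the characteristic polynomial, and a prime for transposition.

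*Reports Input:* The total $s_t=x_1+\dots+x_t$ is revealed exactly on the days of a calendar $\Lambda=\{t_1<t_2<\cdots\}$. We set $t_0=0$.

*Target:* A *tracker* computes $(\hat x_t,\hat s_t)$ measurably from the proxies and dated reports available on day $t$. Its error is
$$\mathrm{err}_t=|\hat x_t-x_t|+|\hat s_t-s_t|.$$

**Calibration.** For an invertible matrix $U$, the pair $(Ux_t,y_t)$ follows the system
$$\theta_U=(UAU^{-1},\,CU^{-1},\,UQU',\,R). \tag{2}$$
The proxy has the same law for every $U$, so only reports can reveal $U$. When $n=1$, this is the unknown share of sales seen by the panel. Unlike [6], we do not require diagonal noise covariances.

### 2.2 Random Calendars

Each day belongs to $\Lambda$ with probability $\lambda\in(0,1)$, independently of the other days and of the noise. Call $\theta$ *trackable at rate $\lambda$* if there are a neighborhood $\Theta$ of $\theta$ and one tracker such that
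$$\sup_{\tilde\theta\in\Theta}\ \sup_t\ \mathbb E_{\tilde\theta}\,\mathrm{err}_t^2<\infty .$$

**Goal:** Determine the rates at which each system is trackable.

### 2.3 Fixed Calendars

Say that a deterministic calendar *suffices* for $\theta$ if some tracker satisfies $\sup_t\mathbb E_{\theta_U}|\hat x_t-x_t|^2<\infty$ for a set of $U$ of positive Lebesgue measure. Only the daily state is tracked in this problem.

**Goal:** Determine how sparse a sufficient calendar can be.

## 3 MAIN RESULTS

Table 1 summarizes the results for detectable systems.

| Spectrum of $A$ | Critical rate, $\theta$ known | Critical rate, $\theta$ unknown | Fewest reports in $N$ days |
|---|---|---|---|
| $\rho<1$ | $0$ | $0$ | $0$ |
| $\rho=1$, only $1$ on the unit circle | $0$ | $0$ | order $\log\log N$ |
| $\rho=1$, otherwise | $0$ | $0$ | order $\log N$ |
| $\rho>1$ | $0$ | $1-e^{-2\chi(A)}$ | order $N$ |

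Table 1. Detectable systems. For known $\theta$, one can filter the proxy and restart the running total at each report. The last column refers to Section 2.3.

### 3.1 Random Calendars

*3.1.1 Definitions.* Partition the distinct eigenvalues of $A$ of modulus greater than one into classes, putting two together when their ratio is a root of unity. The members of a class $E$ share a modulus $r_E$, and for some integer $q\ge1$ they share their $q$-th power. For complex coefficients $c_\mu$, not all zero, the sequence
$$b_u=\sum_{\mu\in E}c_\mu\mu^u,\qquad u\in\mathbb Z, \tag{3}$$
therefore has a $q$-periodic zero set. Let $\delta_E$ be the smallest possible fraction of nonzero terms in a period. Define
$$\chi(A)=\max_E\frac{\log r_E}{\delta_E}, \tag{4}$$
with $\chi(A)=0$ if $\rho(A)\le1$. For a polynomial $p$, define $\chi(p)$ in the same way from its roots.

By the Vandermonde determinant, (3) cannot vanish on $|E|$ consecutive days. Hence $\log\rho\le\chi\le n\log\rho$ when $\rho>1$. If every class is a singleton, then $\chi=\log\rho$.

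For a monic polynomial $p(X)=X^M+p_1X^{M-1}+\dots+p_M$ and a sequence $d$, write
$$(p*d)_u=d_u+p_1d_{u-1}+\dots+p_Md_{u-M}.$$

*3.1.2 Estimator Definitions.* Suppose that $k$ reports have arrived by day $t$. Stack the recent proxies as $\phi_u=(y_u,\dots,y_{u-n+1})\in\mathbb R^{mn}$. For $1\le i\le k$, put
$$T_i=t_i-t_{i-1},\quad S_i=s_{t_i}-s_{t_{i-1}},\quad Y_i=\sum_{t_{i-1}<u\le t_i}\phi_u,\quad \omega_i=\frac1{(k+1-i)^2\,T_i}.$$
The *regression tracker* is
$$\hat G=\Big(\sum_i\omega_iS_iY_i'\Big)\Big(I+\sum_i\omega_iY_iY_i'\Big)^{-1},\qquad \hat x_t=\hat G\phi_t,\qquad \hat s_t=s_{t_k}+\hat G\sum_{t_k<u\le t}\phi_u. \tag{5}$$

The *interpolation tracker* for a compact set $\Theta$ of systems ignores the proxy. It minimizes
$$\sum_{u=1}^t(1+t-u)^{-4}\,|(p*\tilde x)_u|^2 \tag{6}$$
over $p\in\{p_A:\theta\in\Theta\}$ and over paths $\tilde x$, zero for $u\le0$, whose running totals match all reports so far. It returns $\hat x_t=\tilde x_t$ and $\hat s_t=\tilde x_1+\dots+\tilde x_t$. For each $p$ the minimizing path is unique and continuous in $p$. Ties in $p$ are broken lexicographically.

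*3.1.3 Formal Results.*

**THEOREM 3.1 (PHASE TRANSITION).** *A system $\theta=(A,C,Q,R)$ is trackable at rate $\lambda$ if and only if*
$$\lambda>1-e^{-2\chi(A)}.$$

This follows from the sharper statements below, in which $\kappa>0$ is any moment order.

**THEOREM 3.2 (REGRESSION TRACKER).** *For every detectable $\theta$ and every $\lambda>1-e^{-\kappa\chi(A)}$, the tracker (5) satisfies $\sup_t\mathbb E_\theta\,\mathrm{err}_t^\kappa<\infty$.*

**THEOREM 3.3 (INTERPOLATION TRACKER).** *Let $\Theta_0$ be a compact set of systems. Suppose that $\lambda>1-e^{-\kappa\chi(p_Ap_{\tilde A})}$ for all $\theta,\tilde\theta\in\Theta_0$. Then $\Theta_0$ has a compact neighborhood $\Theta$ whose interpolation tracker satisfies*
$$\sup_{\theta\in\Theta}\sup_t\mathbb E_\theta\,\mathrm{err}_t^\kappa<\infty.$$

In particular, every $\lambda>0$ works for any compact family with $\rho(A)\le1$, detectable or not. In that range the claim of [6] holds even with unknown parameters.

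**THEOREM 3.4 (CONVERSE).** *Let $\theta$ be any system and let $\lambda\le1-e^{-\kappa\chi(A)}$. Every tracker, even one designed with knowledge of $\theta$, has the following properties.*

1. *$\sup_t\mathbb E_{\theta_U}|\hat x_t-x_t|^\kappa=\infty$ for Lebesgue-almost every $U$.*
2. *For every neighborhood of $(A,C)$, the moment $\mathbb E|\hat x_t-x_t|^\kappa$ is unbounded over $t$ and the systems $(\tilde A,\tilde C,Q,R)$ with $(\tilde A,\tilde C)$ in that neighborhood.*

*Both statements also hold for $\hat s_t-s_t$.*

Part 2 shows that known or diagonal noise covariances do not lower the threshold.

Theorem 3.2 assumes detectability, while Theorem 3.3 uses prior knowledge of a set of systems. These restrictions cannot both be removed.

**PROPOSITION 3.5 (ALIASING).** *Let $n=m=1$, $C=0$, $Q=R=1$ and $a>1$. For some $\lambda>1-a^{-2}$, no tracker has bounded mean-squared error under both $A=a$ and $A=-a$.*

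**COROLLARY 3.6 (SNAPSHOTS).** *Theorem 3.1 remains true if each report reveals $x_t$ instead of $s_t$ and the error is $|\hat x_t-x_t|$.*

### 3.2 Fixed Calendars

**THEOREM 3.7 (NUMBER OF REPORTS).** *Let $\theta$ be detectable, and count the reports in the first $N$ days.*

*(a) If $\rho(A)<1$, the empty calendar suffices.*

*(b) Suppose $\rho(A)=1$ and $1$ is the only eigenvalue of modulus one. Let $\nu$ be the size of its largest Jordan block. Every sufficient calendar is infinite and satisfies*
$$t_{k+1}=O\big(t_k^{2\nu/(2\nu-1)}\big),$$
*so it has $\Omega(\log\log N)$ reports. Some sufficient calendar has $O(\log\log N)$ reports and attains this order of $t_{k+1}$ infinitely often.*

*(c) Suppose $\rho(A)=1$ and some eigenvalue other than $1$ has modulus one. Every sufficient calendar has $\Omega(\log N)$ reports, and $\{2^j-1,\,2^j:j\ge2\}$ suffices.*

*(d) If $\rho(A)>1$, every sufficient calendar is infinite with bounded gaps. For every integer $T>n$, the calendar $\{jT+i:j\ge1,\ 0\le i\le n\}$ suffices.*

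*For each sufficient calendar exhibited here, the tracker (5) has bounded daily mean-squared error under every $\theta_U$.*

## 4 EXAMPLES

The examples below are consequences of the theorems. We report no numerical experiments.

### 4.1 A Growing Company

**System:** Let $n=m=1$, $A=a>1$ and $C\ne0$.

**Findings:** With known parameters, every $\lambda>0$ works. With unknown calibration, one needs $\lambda>1-a^{-2}$, however small the proxy noise is.

**Implications:** Informally, a report on day $t-g$ fixes $C$ to relative accuracy $a^{-(t-g)}$. Sales on day $t$ have size $a^t$, so the calibration error contributes $a^g$. This is the same order as the error of extrapolating without a proxy.

### 4.2 Seasonal Growth

**System:** Let $A=\rho P$, where $\rho>1$ and $P$ permutes the $n$ coordinates cyclically.

**Findings:** The eigenvalues form one class. The sum of their $u$-th powers vanishes unless $n$ divides $u$, so $\delta_E=1/n$. The threshold is $1-\rho^{-2n}$. With known parameters, it would be $0$ for $C=I$, and $1-\rho^{-2}$ for snapshots without a proxy.

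**Implications:** Each season has to be calibrated separately. For $\rho$ near one, parameter uncertainty multiplies the required rate of snapshots by about $n$.

### 4.3 The Boundary of Stability

**System:** Let $n=m=1$, $C\ne0$ and $A=\pm1$. The experiments of [6] use $A=1$ and $A=0.999$.

**Findings:** For $A=1$, a fixed number of reports spread up to day $\tau$ keep the daily error bounded until a day of order $\tau^2$. No calendar can afford silences of larger order. For $A=-1$, order $\log N$ reports are needed.

**Implications:** A total accumulates a trend and so calibrates the proxy quickly. It cancels an oscillation, and then more reports are required.

## 5 CONCLUSION

With unknown parameters, every positive reporting rate gives bounded tracking error precisely for systems with no explosive eigenvalue. For the others there is an explicit positive threshold, which an uncalibrated proxy cannot lower. A detectable proxy does allow that threshold to be reached without prior information. For non-explosive systems it also allows daily tracking from very sparse calendars.

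Our results concern boundedness of the absolute error, and we have not optimized constants. The interpolation tracker requires a nonconvex search over $n$ coefficients. An efficient replacement for undetectable systems remains open, as does the exact threshold for the pair in Proposition 3.5.

## A APPENDIX

Sections A.1 to A.3 prove the theorems. Lemmas are stated where they are needed and proved in Section A.4.

Positive constants $K$ and $c$ may change from line to line but never depend on $t$. A random quantity is *tame* if each of its moments, conditional on the calendar, is bounded uniformly over $t$ and the calendars under consideration. Sums and products of tame quantities are tame.

### A.1 Tracker Proofs

Let $\mathcal P$ be a set of monic real polynomials of degree $M$. Define $\Xi_t(\mathcal P)$ as the supremum of $|d_t|$ over all $p\in\mathcal P$ and real sequences $(d_u)_{u\le t}$ satisfying
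$$|(p*d)_u|\le(1+t-u)^2\ \text{ for all }u,\qquad |d_u|\le(1+t-u)^2\ \text{ if }u\in\Lambda\text{ or }u\le0. \tag{7}$$
This random variable depends only on the calendar. If a vector sequence satisfies (7) with both bounds multiplied by $H>0$, then working coordinatewise gives
$$|d_t|+|d_t-d_{t-1}|\le KH(\Xi_t+\Xi_{t-1}). \tag{8}$$

**LEMMA A.1 (SAMPLING).** *If $\lambda>1-e^{-\kappa\chi(p_0)}$, then $p_0$ has a neighborhood $\mathcal P$ with $\sup_t\mathbb E\,\Xi_t(\mathcal P)^\kappa<\infty$.*

Call a process *stable* if it has the form $\sum_{j\ge0}F_j(w_{t-j},v_{t-j})$ with $\sum_j\|F_j\|<\infty$. Its sum over $T$ consecutive days is centered Gaussian with variance $O(T)$, so that sum divided by $\sqrt T$ is tame.

Let $V^+$ be the invariant subspace of $A$ for eigenvalues of modulus at least one. Let $A_+$ be the restriction of $A$ to $V^+$. A superscript $+$ on a vector denotes its spectral projection onto $V^+$.

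**LEMMA A.2 (DETECTABLE SYSTEMS).** *Suppose $\theta$ is detectable. Then $x-x^+$ is stable, and $\phi-\mathcal Ox^+$ is stable for an injective linear map $\mathcal O$ on $V^+$. Moreover, there is a tame $J$ such that*
$$\|\hat G\|\le\sqrt J,\qquad |\hat GY_i-S_i|\le(k+1-i)\sqrt{T_iJ}\quad(1\le i\le k). \tag{9}$$

By Cayley–Hamilton, $p_A*x$ and $p_A*\phi$ are finite moving averages of the noise. Minkowski's inequality shows that
$$\mathcal N_t=\sum_{u\le t}(1+t-u)^{-2}\big(|(p_A*x)_u|+|(p_A*\phi)_u|\big)$$
is tame, uniformly over compact sets of systems.

*A.1.1 Proof of Theorem 3.2.* Fix $t$ and the matrix $\hat G$ computed that day. For $u\le t$, set
$$d_u=\sum_{i\le u}(\hat G\phi_i-x_i)-\sum_{i\le t_k}(\hat G\phi_i-x_i).$$
Then $d_t=\hat s_t-s_t$ and $d_t-d_{t-1}=\hat x_t-x_t$. By (9), for $0\le j\le k$,
$$|d_{t_j}|\le\sqrt J\sum_{i>j}(k+1-i)\sqrt{T_i}\le\sqrt J\,(k-j)(t_k-t_j)\le\sqrt J\,(t-t_j)^2.$$
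Also $d_u=d_0$ for $u\le0$. With $p_0=(X-1)p_A$,
$$|(p_0*d)_u|=|\hat G(p_A*\phi)_u-(p_A*x)_u|\le(1+\sqrt J)\,\mathcal N_t\,(1+t-u)^2.$$
Thus (8) holds with a tame $H$. Since $\chi(p_0)=\chi(A)$, conditioning on the calendar and applying Lemma A.1 proves the theorem. ∎

*A.1.2 Proof of Theorem 3.3.* The polynomials $(X-1)p_Ap_{\tilde A}$ with $\theta,\tilde\theta\in\Theta_0$ form a compact set. Cover it by finitely many open neighborhoods from Lemma A.1, and let $\mathcal P$ be their union. Then $\Xi_t(\mathcal P)$ is the maximum of finitely many variables with bounded $\kappa$-th moments. Choose a compact neighborhood $\Theta$ of $\Theta_0$ for which all these products still lie in $\mathcal P$.

Let $\theta\in\Theta$, and let $(\hat p,\tilde x)$ minimize (6). The true pair $(p_A,x)$ is feasible and has value at most $\mathcal N_t^2$. Hence both $|(\hat p*\tilde x)_u|$ and $|(p_A*x)_u|$ are at most $\mathcal N_t(1+t-u)^2$.

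The sequence $d_u=\sum_{i\le u}(\tilde x_i-x_i)$ vanishes on report days and for $u\le0$. It also satisfies
$$\big((X-1)p_A\hat p\big)*d=p_A*(\hat p*\tilde x)-\hat p*(p_A*x).$$
The coefficients of $p_A$ and $\hat p$ are bounded on $\Theta$. So (8) holds with $H=K\mathcal N_t$, uniformly on $\Theta$. ∎

### A.2 Converse Proofs

In this section $x,s,y$ are generated by $\theta$, and the state under $\theta_U$ is $Ux$. The first unit vector is $e_1$.

**LEMMA A.3 (TWO CALIBRATIONS).** *Let $o$ denote either $s$ or $x$. There is $\varepsilon>0$ such that, for every $t$, we may write*
$$o_u=\zeta_u+\eta_u\qquad(1\le u\le t),$$
*where the $\eta_u$ are i.i.d. $N(0,\varepsilon I)$ and independent of the centered Gaussian vector $(\zeta,y)$.*

*Let $B$ be a compact set of invertible matrices and let $\Lambda_0\subseteq\{1,\dots,t\}$. Let $\hat\xi_U$ be the value of a fixed estimator on the data $(y,(Uo_u)_{u\in\Lambda_0})$. Condition on $(\zeta,y)$. If $U,U+\Delta\in B$ and $|\Delta\xi|\ge2z$ for a vector $\xi$, then*
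$$\mathbb P(|\hat\xi_U-U\xi|\ge z)+\mathbb P(|\hat\xi_{U+\Delta}-(U+\Delta)\xi|\ge z)\ge\frac12\exp\Big(-K\sum_{u\in\Lambda_0}\big(|\Delta\zeta_u|^2+\|\Delta\|^2\big)\Big), \tag{10}$$
*where $K$ depends only on $\theta$ and $B$.*

*A.2.1 Proof of Theorem 3.4.* We construct a perturbation of $U$, depending on the realized path, that is nearly invisible except on a periodic set of recent days.

Since $\lambda>0$, the hypothesis forces $\chi(A)>0$. Choose a class $E$ and a sequence (3) attaining (4), and write $r=r_E$ and $\delta=\delta_E$. Because $|b_{u+q}|=r^q|b_u|$, some $u$ has $|b_u|>|b_{u-1}|$. Shift this index to zero and multiply $b$ by a suitable complex number. Then $a_u=\operatorname{Re}b_u$ satisfies
$$a_0\ne0,\qquad a_0\ne a_{-1},\qquad |a_u|\le Kr^u.$$

*Step 1: the explosive modes.* Use Lemma A.3 with $o=s$. For $\mu\in E$, choose $\psi_\mu\ne0$ with $\psi_\mu'A=\mu\psi_\mu'$. Then
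$$\psi_\mu's_u=\sum_{i=1}^u\frac{\mu^{u-i+1}-1}{\mu-1}\,\psi_\mu'w_i .$$
For $1\le u\le t$, every noise term in $\psi_\mu's_u-\mu^{u-t}\psi_\mu's_t$ has a bounded coefficient. This Gaussian variable therefore has variance $O(t)$. The coefficient of $\psi_\mu'w_1$ in $\psi_\mu's_t$ has modulus at least $cr^t$. Since $\zeta=s-\eta$, the event
$$\mathcal G_t=\Big\{|\psi_\mu'\zeta_t|\ge r^t/t\ \text{ and }\ |\psi_\mu'\zeta_u-\mu^{u-t}\psi_\mu'\zeta_t|\le t\ \text{ for all }\mu\in E,\ 1\le u\le t\Big\}$$
has probability tending to one.

*Step 2: the perturbation.* Fix an integer $g\ge1$. The constants below do not depend on $g$. On $\mathcal G_t$, define
$$h=r^g\operatorname{Re}\sum_{\mu\in E}\frac{c_\mu\psi_\mu}{\psi_\mu'\zeta_t},\qquad \Delta=e_1h'.$$
Uniformly in $1\le u\le t$,
$$\|\Delta\|\le Kt\,r^{g-t},\qquad h'\zeta_u=r^ga_{u-t}+O(t^2r^{g-t}).$$

Let $\mathcal H_t$ be the event that no report falls on a day $u\in(t-g,t]$ with $b_{u-t}\ne0$. It is independent of $(\zeta,y,\eta)$ and has probability at least $(1-\lambda)^{\delta g+q}$. Put $\xi=\zeta_t-\zeta_{t-1}$. On $\mathcal G_t\cap\mathcal H_t$, for large $t$,
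$$\sum_{u\in\Lambda,\,u\le t}\big(|\Delta\zeta_u|^2+\|\Delta\|^2\big)\le2\sum_{j\ge g}r^{2g}a_{-j}^2+1\le K,\qquad |\Delta\xi|\ge2cr^g. \tag{11}$$

*Step 3: averaging over $U$.* Let $B_t$ be either a fixed compact set of invertible matrices of positive measure, or the closed ball of radius $t^{-2}$ about $I$. In both cases
$$|B_t\cap(B_t-\Delta)|\ge|B_t|/2$$
for large $t$, uniformly on $\mathcal G_t$. In the first case this follows from continuity of translation in $L^1$.

Condition on $(\zeta,y,\Lambda)$ in $\mathcal G_t\cap\mathcal H_t$, so that $\Delta$ is fixed. Let $F(U)$ be the conditional probability, under calibration $U$, that $|\hat x_t-U\xi|\ge cr^g$. By (10) and (11),
$$2\int_{B_t}F(U)\,dU\ge\int_{B_t\cap(B_t-\Delta)}\big(F(U)+F(U+\Delta)\big)\,dU\ge c|B_t|.$$

Now draw $U$ uniformly from $B_t$ and remove the conditioning. The difference $Ux_t-U\xi=U(\eta_t-\eta_{t-1})$ has uniformly Gaussian tails. Its chance of exceeding $cr^g/2$ is negligible compared with $(1-\lambda)^{\delta g}$ when $g$ is large. So for all $g\ge g_0$,
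$$\liminf_{t\to\infty}\ \mathbb P\big(|\hat x_t-Ux_t|\ge cr^g\big)\ge c(1-\lambda)^{\delta g}. \tag{12}$$

Every $Z\ge0$ satisfies $\sum_{g\ge1}r^{\kappa g}\mathbf 1\{Z\ge cr^g\}\le KZ^\kappa$. Furthermore,
$$r^\kappa(1-\lambda)^\delta=\big((1-\lambda)e^{\kappa\chi(A)}\big)^\delta\ge1.$$
Summing (12) over $g$ with Fatou's lemma gives $\mathbb E|\hat x_t-Ux_t|^\kappa\to\infty$.

*Step 4: the two conclusions.* If part 1 failed, the moments would be uniformly bounded on some compact set of invertible matrices of positive measure. This contradicts Step 3.

For part 2, use the shrinking balls. Replace the noise covariance $UQU'$ of $\theta_U$ by $Q$. Over the first $t$ days, the Kullback–Leibler divergence between the two laws is at most $Kt\|U-I\|^2\to0$. By Pinsker's inequality, the tail bound (12) also holds for the modified systems, and so their moments diverge as well. These systems eventually lie in any given neighborhood.

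For the running total, repeat the argument with $\xi=\zeta_t$, using $a_0\ne0$. ∎

*A.2.2 Proof of Theorem 3.1 and Corollary 3.6.* Take $\kappa=2$. Sufficiency is Theorem 3.3 with $\Theta_0=\{\theta\}$, since $\chi(p_A^2)=\chi(A)$. Necessity is Theorem 3.4.

For snapshots, minimize (6) subject to $\tilde x_u=x_u$ on report days. Section A.1.2 then applies to $d=\tilde x-x$, without the factor $X-1$.

For the converse with snapshots, take $o=x$ and $\xi=\zeta_t$ in Section A.2.1. The formula $\psi_\mu'x_u=\sum_{i\le u}\mu^{u-i}\psi_\mu'w_i$ gives the same two coefficient bounds in Step 1. The remaining steps are unchanged. ∎

*A.2.3 Proof of Proposition 3.5.* For either sign of $A$,
$$f_i:=s_{2i}-(1+a^2)s_{2i-2}+a^2s_{2i-4}=w_{2i}+(1+A)w_{2i-1}+Aw_{2i-2}.$$
Since $w_{2i-1}$ appears only in $f_i$, the covariance of $(f_1,\dots,f_j)$ lies between $(a-1)^2I$ and $(2+2a)^2I$. The invertible map from $(s_2,\dots,s_{2j})$ to this vector is the same for both signs. Hence the two covariances $\Sigma_\pm$ of $(s_2,\dots,s_{2j})$ satisfy
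$$\Sigma\preceq\Sigma_\pm\preceq b^2\Sigma,\qquad b=\frac{2+2a}{a-1},$$
for a common positive definite $\Sigma$. In particular, $\Sigma_{jj}\ge ca^{4j}$.

Suppose that up to day $2j+1$ there are $k$ reports, all on even days. Under either sign, the joint density of the reported totals and $s_{2j}$ is at least $b^{-k-1}$ times the corresponding marginal density of $N(0,\Sigma)$. The two values of $(A-1)s_{2j}$ differ by $2as_{2j}$. So the two mean-squared errors in estimating $(A-1)s_{2j}$ sum to at least $2a^2b^{-k-1}\Sigma_{jj}$.

Averaging over these calendars gives the lower bound
$$c\,\big[(1-\lambda)(1-\lambda+\lambda/b)\,a^4\big]^j.$$
The bracket exceeds one at $\lambda=1-a^{-2}$, and hence for slightly larger $\lambda$. Finally,
$$x_{2j+1}-(A-1)s_{2j}=w_1+\dots+w_{2j+1}$$
has variance only $2j+1$. The error in estimating $x_{2j+1}$ is therefore unbounded under at least one sign. ∎

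### A.3 Fixed Calendar Proofs

*A.3.1 Proof of Necessity in Theorem 3.7.* If the calendar suffices, the daily mean-squared error is uniformly bounded on a compact set $B$ of invertible matrices of positive measure. By Steinhaus's theorem, $B-B$ contains a neighborhood of zero.

Let $t_k$ be the last report day up to $t$. Apply Lemma A.3 with either
$$(o,\Lambda_0)=(s,\{t_1,\dots,t_k\})\qquad\text{or}\qquad(o,\Lambda_0)=(x,\{1,\dots,t_k\}). \tag{13}$$
In both cases the data of the lemma determine the reports. Set $\xi=\zeta_t-\zeta_{t-1}$ in the first case and $\xi=\zeta_t$ in the second. Then $x_t-\xi$ is independent of $\xi$ and has bounded variance. So $\hat x_t$ also estimates $U\xi$ with bounded mean-squared error on $B$.

Fix a real vector $h$ and put
$$V_t=1+\sum_{u\in\Lambda_0}\big(1+\mathbb E(h'o_u)^2\big),\qquad \Delta=cV_t^{-1/2}e_1h',$$
with $c$ small enough that $\Delta\in B-B$. The sum in (10) has bounded expectation, so it is at most $K$ with probability at least $3/4$. The Gaussian variable $h'\xi$ satisfies $(h'\xi)^2\ge\frac14\mathbb E(h'\xi)^2$ with probability at least $1/2$.

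Both events occur with probability at least $1/4$. Applying (10) there with $z=|\Delta\xi|/2$ shows that $\mathbb E(h'\xi)^2/V_t$ is bounded. Therefore
$$\mathbb E|h'x_t|^2\le K\Big(1+\sum_{u\in\Lambda_0}\big(1+\mathbb E|h'o_u|^2\big)\Big). \tag{14}$$
Adding real and imaginary parts extends (14) to complex $h$. In each case below the left side is unbounded, so the calendar is infinite. We then take $t=t_{k+1}-1$.

For (b), choose $h$ with $h'(A-I)^\nu=0\ne h'(A-I)^{\nu-1}$. Then $h'A^j$ is a polynomial in $j$ of degree $\nu-1$, so $\mathbb E(h'x_t)^2\asymp t^{2\nu-1}$. The second choice in (13) gives $t_{k+1}^{2\nu-1}\le Kt_k^{2\nu}$. In particular, $\log t_k\le K2^k$.

For (c), let $h$ be a left eigenvector for an eigenvalue $\mu\ne1$ with $|\mu|=1$. Then $\mathbb E|h'x_t|^2\asymp t$ and $\mathbb E|h's_u|^2\le Ku$. The first choice in (13) gives $t_{k+1}\le K(t_1+\dots+t_k)$. Hence $t_k$ grows at most exponentially in $k$.

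For (d), use a left eigenvector whose eigenvalue has modulus $r>1$. Then (14) gives $r^{2t_{k+1}}\le Kr^{2t_k}$, so the gaps are bounded. ∎

*A.3.2 Proof of Sufficiency in Theorem 3.7.* The hypotheses are invariant under (2), so it is enough to treat $\theta$. Let $D=\hat G\mathcal O-I$, viewed as a map from $V^+$ to $\mathbb R^n$. By Lemma A.2, $D$ is tame and
$$\hat G\phi_u-x_u=Dx_u^++\hat G(\phi_u-\mathcal Ox_u^+)-(x_u-x_u^+).$$
It therefore suffices to bound $\mathbb E|Dx_t^+|^2$ for large $t$. Summing the identity over a reporting period and using (9) shows that
$$DS_i^+/\sqrt{T_i}\ \text{ is tame whenever }k-i\text{ is bounded.} \tag{15}$$

*Case (a).* Here $V^+=\{0\}$, so there is nothing to prove.

*Case (d).* The latest complete run of $n+1$ reports gives $n$ consecutive periods of length one. By Cayley–Hamilton, $x_t^+$ is a combination of these $n$ values of $x^+$ with bounded scalar coefficients, plus a tame vector. Now apply (15).

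For the remaining cases, identify $V^+$ with $\mathbb R^{n_+}$ and put $L=n+4$.

**LEMMA A.4 (GAUSSIAN DESIGN).** *Let $z_1,\dots,z_L\in\mathbb R^{n_+}$ be centered and jointly Gaussian. Suppose that $\operatorname{Cov}(z_i)\preceq KI$ and $\operatorname{Cov}(z_i\mid z_1,\dots,z_{i-1})\succeq cI$. Let $\sigma$ be the smallest of the $n_+$ singular values of $[z_1,\dots,z_L]$. Then $\mathbb E\sigma^{-4}$ is bounded in terms of $n$, $c$ and $K$.*

We use the usual scaling for roots on the unit circle; compare [2]. Take finitely many distinct $\mu$ of modulus one and powers $0\le l\le n$. The Gram matrix of the vectors $\big(T^{-1/2}(j/T)^l\mu^j\big)_{0\le j<T}$ converges to a direct sum of Hilbert matrices, which is positive definite. So for large $T$, uniformly in the coefficients,
$$\sum_{0\le j<T}\Big|\sum_{\mu,l}c_{\mu l}\,j^l\mu^j\Big|^2\asymp\sum_{\mu,l}|c_{\mu l}|^2\,T^{2l+1}. \tag{16}$$

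Put $\Gamma_T=\sum_{j<T}A_+^j(A_+^j)'$. Let $\nu$ be the largest Jordan block size of $A_+$. Applying (16) to the entries of $h'A_+^j$, for each $h$, gives
$$\Gamma_{t}\preceq K(t/T)^{2\nu-1}\Gamma_T\qquad(t\ge T\ge T_0). \tag{17}$$
Up to constants, $\Gamma_T$ is the covariance of $x_T^+$, and also of $x_{u+T}^+$ given the noise up to day $u$.

*Case (c).* For $2^j\le t<2^{j+1}$, take $z_i=\Gamma_t^{-1/2}x^+_{2^{j-L+i}}$ for $1\le i\le L$. By (17), Lemma A.4 applies. Each of these days is a reporting period of length one, so (15) shows that each $D\Gamma_t^{1/2}z_i$ is tame. Hence $\sigma\|D\Gamma_t^{1/2}\|$ is tame.

The vector $\Gamma_t^{-1/2}x_t^+$ is also tame, and therefore so is $\sigma|Dx_t^+|$. Cauchy–Schwarz and Lemma A.4 now bound $\mathbb E|Dx_t^+|^2$.

*Case (b).* Put $\bar A_j=I+A_++\dots+A_+^j$ and $\bar\Gamma_T=\sum_{j<T}\bar A_j\bar A_j'$. The entries of $\bar A_j$ are polynomials in $j$ whose backward differences are the entries of $A_+^j$. So (16) gives, for large $T$,
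$$\Gamma_T\preceq KT^{-2}\bar\Gamma_T,\qquad \bar\Gamma_{(L+1)T}\preceq K\bar\Gamma_T. \tag{18}$$

Define
$$\tau_1=(2L+2)^{2\nu-1},\qquad \tau_{j+1}=\big\lfloor\tau_j^{2\nu/(2\nu-1)}\big\rfloor,\qquad \Lambda=\{i\tau_j:1\le i\le L+1,\ j\ge1\}.$$
Then $\tau_{j+1}>(L+1)\tau_j$ and $\tau_{j+1}\ge\tau_j^{1+1/(4\nu-2)}$. The calendar thus has $O(\log\log N)$ reports and gaps of the stated order.

For $(L+1)\tau_j\le t<(L+1)\tau_{j+1}$, write $\tau=\tau_j$ and take
$$z_i=\bar\Gamma_\tau^{-1/2}\big(s^+_{(i+1)\tau}-s^+_{i\tau}\big),\qquad 1\le i\le L.$$
The covariances are bounded by (18). The fresh noise in each period gives conditional covariance at least $cI$. So Lemma A.4 applies, and (15) shows that $\sigma\tau^{-1/2}\|D\bar\Gamma_\tau^{1/2}\|$ is tame.

By (17) and (18),
$$\operatorname{Cov}(x_t^+)\preceq K(t/\tau)^{2\nu-1}\tau^{-2}\,\bar\Gamma_\tau\preceq K\tau^{-1}\bar\Gamma_\tau.$$
Thus $\tau^{1/2}\bar\Gamma_\tau^{-1/2}x_t^+$ is tame. Again $\sigma|Dx_t^+|$ is tame, and we conclude as in case (c). ∎

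### A.4 Lemmas

The sampling lemma rests on a deterministic fact: a solution of a recurrence cannot become large without exceeding one on many days.

**LEMMA A.5 (GROWTH IS VISIBLE).** *Let $p_0$ be monic and real of degree $M$, and let $\chi_1>\chi(p_0)$. There are a neighborhood $\mathcal P$ of $p_0$ and a constant $K$ with the following property. Suppose $p\in\mathcal P$ and $(d_u)_{u\ge0}$ is real, with $(p*d)_u=0$ for $u\ge M$ and $|d_0|,\dots,|d_{M-1}|\le1$. Then for every $t\ge0$,*
$$|d_t|\le K\exp\big(\chi_1\,\#\{0\le u<t:|d_u|>1\}\big).$$

*Proof.* For any solution, let $Z_u=(d_u,\dots,d_{u+M-1})$, with the maximum norm.

*Step 1: one solution.* We claim that every real solution for $p_0$ has some $l\ge1$ with
$$\|Z_l\|<\exp\big(\chi_1\,\#\{0\le u<l:d_u\ne0\}\big). \tag{19}$$
This is clear if some $Z_l$ is zero. Otherwise write $d_u=\sum_\mu P_\mu(u)\mu^u$ for large $u$, with polynomials $P_\mu$ and nonzero roots $\mu$. Let $r$ be the largest modulus with $P_\mu\ne0$. Then $\|Z_l\|\le r^le^{o(l)}$.

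Any $M$ consecutive terms include a nonzero one. Since $\chi_1>0$, this proves (19) for large $l$ when $r\le1$.

Suppose $r>1$. Take a class $E$ of modulus $r$ on which some $P_\mu$ is nonzero. Let $c_\mu$, for $\mu\in E$, be the coefficients of the highest power of $u$ occurring in these polynomials. Choose $q$ so that any two nonzero roots of $p_0$ whose ratio is a root of unity have equal $q$-th powers.

Consider a residue $i$ modulo $q$ with $\sum_{\mu\in E}c_\mu\mu^i\ne0$. For large $j$, the sequence $j\mapsto d_{i+jq}$ is a nonzero exponential polynomial. No ratio of two of its distinct bases is a root of unity. The Skolem–Mahler–Lech theorem [4] states that such a complex sequence has finitely many zeros.

Hence the nonzero terms of $d$ have lower density at least $\delta_E\ge(\log r)/\chi(p_0)$. This proves (19) for large $l$.

*Step 2: uniformity.* In (19), replace "$d_u\ne0$" by "$|d_u|>\eta$" for a small enough $\eta>0$. The resulting strict inequality persists under small changes of $(p,Z_0)$.

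By compactness of the unit sphere and homogeneity, there are $\eta\in(0,1)$, an integer $l_0$ and a bounded neighborhood $\mathcal P$ with the following property. Every solution for every $p\in\mathcal P$ has some $1\le l\le l_0$ with
$$\|Z_l\|\le\|Z_0\|\exp\big(\chi_1\,\#\{0\le u<l:|d_u|>\eta\|Z_0\|\}\big). \tag{20}$$

*Step 3: concatenation.* Let $u_*$ be the last index in $[0,t]$ with $\|Z_{u_*}\|\le1/\eta$. If $u_*=t$, we are done. Otherwise $\|Z_{u_*+1}\|\le K/\eta$.

Starting at $u_*+1$, apply (20) to successive blocks, stopping at the last endpoint not exceeding $t$. Each block starts from a state of norm greater than $1/\eta$. So every counted term has $|d_u|>1$. Fewer than $l_0$ steps remain, and they cost a constant factor. ∎

*Proof of Lemma A.1.* Choose $\chi_1>\chi(p_0)$ such that $\alpha=-\log(1-\lambda)/\chi_1$ exceeds $\kappa$. Take $\mathcal P$ from Lemma A.5. Treat the days $u\le0$ as report days. Fix $z\ge1$, an integer $g\ge2M$, and the window $\mathcal W=\{t-g,\dots,t\}$.

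*Step 1: removing the noise.* On an interval of at most $g+1$ days, the equation $e_u-\mu e_{u-1}=f_u$ has a solution with $\max|e|\le(g+1)\max|f|$. To see this, solve forward from zero if $|\mu|\le1$, and backward from zero otherwise.

Suppose $(p,d)$ satisfies (7). Apply this observation to each linear factor of $p$ and take real parts. We obtain a sequence $e$ on $\mathcal W$ with $|e_u|\le(g+1)^{M+2}$, such that $d-e$ solves the homogeneous recurrence on $\mathcal W$. Put
$$d^*=\frac{d-e}{2(g+1)^{M+2}}.$$
Then $|d_u^*|\le1$ on report days in $\mathcal W$. If $|d_t|>3z(g+1)^{M+2}$, then $|d_t^*|>z$.

*Step 2: many days must be unreported.* Except with probability $(1-\lambda^M)^{\lfloor g/M\rfloor}$, the window contains $M$ consecutive report days. Start Lemma A.5 there, extending $d^*$ forward by its recurrence. If $|d_t^*|>z$, the set
$$F=\{u\in\mathcal W:|d_u^*|>1\}$$
has at least $\log(z/K)/\chi_1$ elements and contains no report day. Any fixed set of that size avoids the reports with probability at most $Kz^{-\alpha}$.

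*Step 3: counting the possible sets.* We use Warren's theorem [19] in the form given in [8]. It says that $i\ge v$ real polynomials of degree at most $j$ in $v$ variables realize at most $(8\mathrm e\,ij/v)^v$ sign patterns in $\{-,0,+\}^i$.

Each $(d_u^*)^2-1$ is a polynomial of degree at most $2g+2$ in $2M$ variables, namely the coefficients of $p$ and the first $M$ values in the window. So $F$ belongs to a deterministic family of at most $Kg^{4M}$ sets. A union bound gives
$$\mathbb P\big(\Xi_t>3z(g+1)^{M+2}\big)\le(1-\lambda^M)^{\lfloor g/M\rfloor}+Kg^{4M}z^{-\alpha}.$$

For large $z$, take $g=\lceil K_1\log z\rceil$, with $K_1$ large enough that the first term is at most $z^{-\alpha}$. Since $\alpha>\kappa$, the $\kappa$-th moment is bounded uniformly in $t$. ∎

*Proof of Lemma A.2.* The process $x-x^+$ evolves under a matrix of spectral radius less than one, so it is stable. For $0\le j<n$, the difference $x_{t-j}^+-A_+^{-j}x_t^+$ is a finite moving average of the noise. Hence $y_{t-j}-CA_+^{-j}x_t^+$ is stable.

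Let $\mathcal O$ stack the maps $CA_+^{-j}$. By Cayley–Hamilton, its kernel is an invariant subspace of $A_+$ annihilated by $C$. Detectability makes this kernel zero.

Choose $G$ with $G\mathcal O=I$ on $V^+$. Then $x-G\phi$ is stable, so each $|S_i-GY_i|^2/T_i$ is tame, uniformly in $i$. By Minkowski's inequality and $\sum_j j^{-2}<\infty$,
$$J=\|G\|_F^2+\sum_i\omega_i|S_i-GY_i|^2$$
is tame. The matrix $\hat G$ minimizes this expression over all choices of $G$. Each term of the minimized sum is therefore at most $J$, which gives (9). ∎

*Proof of Lemma A.3.* We have $w_u=x_u-Ax_{u-1}$, $v_u=y_u-Cx_u$ and $x_u=s_u-s_{u-1}$. So the noise up to day $t$ is obtained from $(o,y)$ by an invertible linear map whose norm is bounded in $t$. The precision matrix of $(o,y)$ is therefore bounded, and its covariance is at least $\varepsilon I$. Subtracting $\varepsilon I$ from the block belonging to $o$ leaves a valid covariance matrix for $(\zeta,y)$.

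Given $(\zeta,y)$, the observations are independent with laws $N(U\zeta_u,\varepsilon UU')$. Let $P$ and $\tilde P$ be their joint laws for $U$ and $U+\Delta$. The formula for Gaussian divergence and compactness of $B$ give
$$\mathrm{KL}(P\|\tilde P)\le K\sum_{u\in\Lambda_0}\big(|\Delta\zeta_u|^2+\|\Delta\|^2\big).$$

The Bretagnolle–Huber inequality [1] states that $P(\mathcal A)+\tilde P(\mathcal A^c)\ge\frac12e^{-\mathrm{KL}(P\|\tilde P)}$ for every event $\mathcal A$. Take $\mathcal A=\{|\hat\xi-U\xi|\ge z\}$. On its complement, $|\hat\xi-(U+\Delta)\xi|\ge z$. This proves (10). ∎

*Proof of Lemma A.4.* The joint covariance of all entries has bounded norm. Its determinant is the product of the conditional determinants, so it is bounded below. The joint covariance is therefore at least a positive constant times $I$.

We now use the standard distance bound for singular values; see [14]. Given the other rows, each row is Gaussian in $\mathbb R^L$ with covariance at least $cI$. The span of the other rows has codimension at least $L-n_++1\ge5$. So the distance from the row to that span is at most $\epsilon$ with probability at most $K\epsilon^5$.

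Finally, $\sigma$ is at least $n_+^{-1/2}$ times the smallest of these distances. Hence $\mathbb P(\sigma\le\epsilon)\le K\epsilon^5$, and $\mathbb E\sigma^{-4}$ is bounded. ∎
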